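# Can Mixed Data Be Clustered Through Gaussian Proxies?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Gen-VariScan (Jha, 2018) clusters $p$ covariates of mixed type, measured on $n\ll p$ subjects, by replacing each with a Gaussian proxy. Its consistency theory concerns the exact posterior. We ask whether the clusters survive the replacement.

**Results:** We find two obstructions under the nested Poisson–Dirichlet prior. For counts and proportions, the proxy is a working value. The resulting posterior breaks up large clusters once $p\gg n\log n$, even when the working values are computed at the truth, and the order $n\log n$ is sharp. For binary data, the proxy is an exact latent variable. If the latent distribution is near any normal law, every sampler that alternates between latent variables and allocations can be trapped for a time exponential in $n$.

## 1 Introduction

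Jha (2018) extends the biclustering model of Guha and Baladandayuthapani (2016) to five data types. Binary and ordinal columns are replaced by the latent variables of Albert and Chib (1993). Count and proportion columns are replaced by working values, including a new one for beta regression. A conjugate Gaussian model then clusters these proxies. Both papers give consistency theorems for the exact posterior. We ask whether clustering the proxies recovers the same clusters.

### 1.1 Challenges in clustering through proxies

A proxy depends on the current fit as well as on the data. Working values therefore do not define one fixed misspecified model, and their errors might disappear as they are recomputed. Latent variables preserve the posterior, but they carry a memory of the partition under which they were imputed. In both cases the dimension and the number of columns grow together, and the latent distribution is unknown.

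### 1.2 Current results and their limitations

*Working values.* Gamerman (1997) and Guha (2008) use working Gaussian models as Metropolis–Hastings proposals. Breslow and Lin (1995) quantify the bias of related uncorrected approximations in mixed models.

*Inconsistent mixtures.* Miller and Harrison (2014) show that Pitman–Yor mixtures do not estimate the number of components consistently. We borrow their device of comparing a partition with its refinements. Closest to Section 5, Cai, Campbell and Broderick (2021) prove that the posterior number of components of a misspecified finite mixture diverges. Their kernel and dimension are fixed, and they do not bound cluster sizes. Chandra, Canale and Dunson (2023) obtain degenerate partitions when the dimension grows and the number of objects is fixed.

*Data augmentation.* Convergence rates are linked to the fraction of missing information (Liu, 1994). Conditioning on probit latent variables is known to hinder moves between models in practice (Lamnisos, Griffin and Steel, 2009). In probit regression, the slowdown under imbalance is polynomial in $n$ (Johndrow et al., 2019; Ascolani and Zanella, 2025).

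### 1.3 Contributions

We prove: 1) a bound of sharp order on cluster sizes under working values, uniform over linearization points; 2) inconsistency of the sampler that keeps recomputing them; 3) an exponential lower bound on mixing for all latent variable samplers, however well they cluster the proxies.

Section 2 collects properties of working values. Sections 3 and 4 define the model and the samplers. Section 5 treats counts and proportions, Section 6 treats binary and ordinal data, and Section 7 discusses scope. Proofs are in the Supplementary Material. Constants $C$ may change from line to line and may depend on the fixed hyperparameters.

## 2 Working Values

Consider an observation $x$ with intercept $\alpha$. Linearizing at a predictor $\eta$ gives a working value $z$, which we center by $\alpha$, and a weight $w$. The working log likelihood of a latent value $t$ is
$$\ell(t)=-\tfrac12w(z-t)^2 .$$

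### 2.1 Count Data

For Poisson data with log link, $w=e^\eta$ and $z=\eta-\alpha+xe^{-\eta}-1$.

**Fact 2.1.** *For every $\eta$ and all $s<t$,*
$$\ell(t)-\ell(s)\ge(t-s)\big(x-e^{\alpha+(s+t)/2}\big).$$

**Proof.** Deferred to Appendix A.1.

The right side exceeds the exact log likelihood ratio $(t-s)x-(e^{\alpha+t}-e^{\alpha+s})$. Every linearization thus overrates the larger of two means.

### 2.2 Proportion Data

Let $x$ be beta with logit link and precision $\varphi$. Put $y=\log\{x/(1-x)\}$, $\mu=e^\eta/(1+e^\eta)$ and $m(\eta)=\psi(\mu\varphi)-\psi((1-\mu)\varphi)$, where $\psi$ is the digamma function. Jha's working value and weight are
$$z=\eta-\alpha+\frac{y-m(\eta)}{m'(\eta)},\qquad w=\varphi\mu(1-\mu)m'(\eta).$$

**Fact 2.2.** *Let $|\alpha|\le R$ and $\theta=\eta-\alpha$. Then $\inf_\eta w>1/2$, and with $C=C(R,\varphi)$,*
$$|(1-w)z|\le C(1+|y|),\qquad z^2\le\theta^2-2|\theta|+C(1+y^2).$$

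**Proof.** Deferred to Appendix A.1.

## 3 Model

### 3.1 Allocation Variable

The allocations $c_1,\dots,c_p$ follow a Poisson–Dirichlet process with mass $M_1>0$ and discount $d$. A partition with cluster sizes $b_1,\dots,b_q$ has probability
$$P_d(c)=\frac{\prod_{l=1}^{q-1}(M_1+ld)\ \prod_{k=1}^q\prod_{l=1}^{b_k-1}(l-d)}{\prod_{l=1}^{p-1}(M_1+l)}.\tag{1}$$
The discount is either fixed in $[0,1)$ or has Jha's prior $\frac12\delta_0+\frac12U(0,1)$.

### 3.2 Latent Vectors

The latent values $\theta_{ik}$, for subject $i$ and cluster $k$, are i.i.d. from $G$. Here $G\sim DP(M_2G_0)$ and $G_0=N(\mu_2,\tau_2^2)$. We write $\Pi$ for the prior. Cell $(i,j)$ has linear predictor $\alpha_j+\theta_{ic_j}$, and cells are independent given their predictors. Intercepts, cut points and dispersions are treated as known.

### 3.3 Data Augmentation

Each cell receives a proxy $z_{ij}$, a weight $w_{ij}$, and $\ell_{ij}(t)=-\frac12w_{ij}(z_{ij}-t)^2$.

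- *Continuous data* with noise variance $\tau^2$: $z_{ij}=x_{ij}-\alpha_j$ and $w_{ij}=\tau^{-2}$.
- *Binary and ordinal data:* $x_{ij}$ records which of finitely many intervals contains $\alpha_j+z_{ij}$, where $z_{ij}\sim N(\theta_{ic_j},1)$. The proxy is drawn given $x_{ij}$, and $w_{ij}=1$.
- *Count and proportion data:* $z_{ij}$ and $w_{ij}$ are as in Section 2, at a linearization point $\eta_{ij}$.

## 4 Posterior Inference

Holding proxies and weights fixed gives the conjugate *proxy posterior*
$$\widetilde\Pi(dc,d\theta)\propto\Pi(dc,d\theta)\exp\sum_{i,j}\ell_{ij}(\theta_{ic_j}).$$

**Definition 4.1.** The *working value sampler* repeats two steps. It refreshes the proxies at the current state, with $\eta_{ij}=\alpha_j+\theta_{ic_j}$. It then draws a new $(c,\theta)$ from $\widetilde\Pi$.

This is the two-step scheme of Gen-VariScan with the clustering step run to convergence.

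**Definition 4.2.** A *latent variable sampler* acts on a state containing $c$ and the latent variables $z$ of the binary and ordinal columns. It is any sequence of Markov moves, each of which preserves the exact posterior and leaves at least one of $c$ and $z$ unchanged.

This class includes single-column updates, split–merge moves, and exact draws of the entire partition given $z$.

## 5 Clustering Consistency

We first record, as a benchmark, a prior-averaged form of the consistency of the exact posterior.

**Fact 5.1.** *Draw $(c^*,X)$ from the model, with bounded intercepts. The expected posterior probability that $1\{c_j=c_{j'}\}\ne1\{c^*_j=c^*_{j'}\}$ tends to zero as $n\to\infty$, uniformly in $p$, $j$ and $j'$.*

**Proof.** Deferred to Appendix A.2.

**True model.** For the rest of this section, the count and proportion cells are independent, with arbitrary true predictors $\eta^*_{ij}$. Fix $R\ge1$ and $\gamma\in(0,1)$, and assume $|\alpha_j|\le R$. A cell is *moderate* if $|\eta^*_{ij}|\le R$. For a set $I$ of subjects and a subset $A$ of a cluster $B$, we say that $I\times A$ *occupies* $B$ if it contains at least $\gamma n|B|$ moderate cells.

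**Theorem 5.2.** *There are $a,C>0$, depending only on $R$, $\gamma$ and the hyperparameters, with the following property. Let $n\ge C$, $p\ge2$ and*
$$N=Cn\log(np)+pe^{-an}.$$
*With probability at least $1-e^{-n}$ over the data, simultaneously for all linearization points and all proxies of the other data types, $\widetilde\Pi$ gives probability at most $e^{-n}$ to the following event. Some cluster $k$ with at least $N$ columns is occupied by a set $I\times A$ for which either*

*(i) $A$ consists of count columns, and $\theta_{ik}\le R$ for all $i\in I$; or*

*(ii) $A$ consists of count or proportion columns, and $|\eta_{ij}|\le R$ on $I\times A$.*

**Proof.** Deferred to Appendix A.3.

True Poisson–Dirichlet clusters contain positive fractions of the columns, so this bound rules out their recovery. Fix $\delta>0$. Let $A^*$ be a set of at least $\delta p$ columns from one true cluster, all counts or all proportions. Suppose that all cells of $I^*\times A^*$ are moderate, for some $I^*$ with $|I^*|\ge3n/4$. If a positive fraction of the columns has that type, the model produces such a set with probability close to one, for small $\delta$ and large $R$. Define
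$$\chi=|A^*|^{-2}\sum_{j,j'\in A^*}1\{c_j=c_{j'}\}.$$
For data from the model, Fact 5.1 gives $\chi\to1$ under the exact posterior.

**Theorem 5.3.** *Let $n\to\infty$ and $p/(n\log n)\to\infty$.*

*(a) If the columns in $A^*$ are linearized at their true predictors, the $\widetilde\Pi$-mean of $\chi$ tends to zero in probability.*

*(b) Let $A^*$ consist of counts. Let $\chi_R$ be the contribution to $\chi$ of clusters whose median latent value is at most $R$. Its $\widetilde\Pi$-mean tends to zero in probability, uniformly over all linearization points. This covers every iteration of the working value sampler.*

*(c) Let $A^*$ consist of proportions, and suppose there are no count columns. Put $y_{ij}=x_{ij}$ for continuous cells and $y_{ij}=0$ for binary and ordinal cells, and assume $\sum y_{ij}^2=O_P(np)$. From any initial state, the working value sampler satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[\chi_t\mid X]\le\frac12+o_P(1).$$

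**Proof.** Deferred to Appendix A.4.

Since $R$ can be any large constant, (b) says that a large count cluster can be retained only with diverging fitted means. Part (c) covers the mix of types in Jha's glioblastoma analysis. Its moment condition holds under the model, because $E[y^2\mid\theta]\le Ce^{2|\theta|}$ and $G_0$ is normal.

The order $n\log n$ cannot be lowered.

**Theorem 5.4.** *Let all columns be counts from one true cluster, with $\alpha_j=\alpha$ and $\eta_{ij}=\eta^*_{ij}=\alpha+i/n$, where $\alpha$ is a sufficiently large absolute constant. If $n\le p=o(n\log n)$, then $\widetilde\Pi(q=1)\to1$ in probability. If $p\ge Cn\log n$, then $\widetilde\Pi(q=1)\to0$ in probability.*

**Proof.** Deferred to Appendix A.5.

## 6 Mixing Time

Fix the intercepts and cut points of two binary or ordinal columns. A *true pair* is a true cluster consisting of exactly two columns with these specifications. If $d>0$ and each specification is shared by a positive fraction of the columns, true pairs exist with probability tending to one. This follows from exchangeability, since the number of two-element clusters has order $p^d$ (Pitman, 2006, Section 3.3).

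Let $\phi$ be the standard normal density. The densities of one subject's two latent variables, when the columns are apart and together, are
$$f^0_G(z,z')=\int\phi(z-t)\,dG(t)\int\phi(z'-t)\,dG(t),\qquad f^1_G(z,z')=\int\phi(z-t)\phi(z'-t)\,dG(t).$$
Let $P^0_G$ and $P^1_G$ be the induced laws of the categories $(x,x')$.

**Definition 6.1.** Put $g_G(z,z')=f^0_G(z,z')P^1_G(x,x')/P^0_G(x,x')$, where $(x,x')$ are the categories of $(z,z')$, and
$$\Delta(G)=\iint g_G\log(f^1_G/f^0_G).$$

Thus $g_G$ is the law of the proxies when the columns belong together but are imputed apart. The number $\Delta(G)$ is the evidence per subject that these proxies give for merging.

**Theorem 6.1.** *Let $H$ be a nondegenerate distribution with $\Delta(H)<0$. There are a weak neighborhood $U$ of $H$ and $a>0$, not depending on $M_2$, with the following property. Let $n\to\infty$ and $\log p=o(n)$, and let the number of continuous columns tend to infinity. Draw $(G^*,c^*,X)$ from the model. With probability tending to one, if $G^*\in U$, then for every true pair $\{j,j'\}$:*

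*(i) $\Pi(c_j\ne c_{j'}\mid X)\le e^{-an}$;*

*(ii) every latent variable sampler started from $\Pi(\,\cdot\mid X,c_j\ne c_{j'})$ reaches $c_j=c_{j'}$ within $T$ moves with probability at most $(T+1)e^{-an}$.*

*In particular, its total variation distance from the posterior after $T$ moves is at least $1-(T+2)e^{-an}$.*

**Proof.** Deferred to Appendix A.6.

For a normal $H$ with variance $\sigma^2>0$, put $r=\sigma^2/(1+\sigma^2)$. Let $J=\operatorname{Var}E[z\mid x]/\operatorname{Var}z$ be the fraction of variance retained by the categories of the first column, and define $J'$ likewise.

**Fact 6.2.** *Let $H$ be normal. If $JJ'\le7/16$, then $\Delta(H)<0$. This holds for any two binary columns, whatever the mean, variance and intercepts. Moreover, as $r\to0$,*
$$\Delta(H)=r^2\big(JJ'-\tfrac12\big)+O(r^3).$$

**Proof.** Deferred to Appendix A.7.

For binary pairs we may therefore take $H=G_0$. The event $G^*\in U$ has positive prior probability for every $M_2$, and probability tending to one as $M_2\to\infty$.

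The value $1/2$ has a simple meaning. Imputation shrinks a weak correlation $r$ to about $JJ'r$, and the clustering step chooses the nearer of $0$ and $r$. Two categories retain at most $2/\pi$ of the variance, while three can retain about $0.81$ (Cox, 1957), which is enough to reverse the sign. The sign does matter. If $p=2$, $G=H$ is known and $\Delta(H)>0$, then drawing $z$ given $c$ and then $c$ given $z$ merges a true pair in one iteration with probability tending to one, by the law of large numbers.

## 7 Conclusion/Discussion

The two kinds of proxy fail differently. Working values move the target away from large true clusters in the regime $n\ll p$ for which the method was designed. Binary latent variables keep the target but can make it exponentially hard to reach. An allocation update that uses the exact likelihood, with the column's latent variables integrated out, is subject to neither result.

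Our constants are not optimized, and we make no claim about a particular dataset of moderate size. Theorem 5.3 concerns the proxy posterior and the sampler that draws from it. We have not determined the stationary law when working values are refreshed after a single local sweep. Theorem 6.1 has no such restriction.

## Supplementary Material

### A.1 Proofs of Facts 2.1 and 2.2

For counts, put $u=\alpha+(s+t)/2$. Then
$$\ell(t)-\ell(s)=w(t-s)\Big(z-\frac{s+t}2\Big)=(t-s)\{x+e^\eta(\eta-1-u)\}.$$
Since $e^{u-\eta}\ge1+u-\eta$, we have $e^\eta(\eta-1-u)\ge-e^u$. This proves Fact 2.1.

For proportions, the identity $\psi(u)=\psi(1+u)-1/u$ gives
$$m(\eta)=\frac2\varphi\sinh\eta+m_0(\eta),\qquad m_0(\eta)=\psi(1+\mu\varphi)-\psi(1+(1-\mu)\varphi).$$
Here $m_0$ is bounded and $0<m_0'\le C$. Hence
$$w=\mu^2+(1-\mu)^2+\varphi\mu(1-\mu)m_0'.$$
This continuous function exceeds $1/2$ and equals $1+O(e^{-|\eta|})$, so its infimum exceeds $1/2$. Also,
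$$|z-\theta+\tanh\eta|=\frac{|y-m_0+m_0'\tanh\eta|}{m'}\le C(1+|y|)e^{-|\eta|}.$$
Both remaining bounds follow, because $|\theta|e^{-|\eta|}\le C$ and $\theta\tanh\eta\ge|\theta|-C$. ∎

### A.2 Proof of Fact 5.1

For each data type choose $x_0$ such that $P(x>x_0)$ is continuous and strictly increasing in the predictor. Given $G$, the indicators $1\{x>x_0\}$ of two columns have covariance zero if the columns are apart. If they are together, the covariance is at least some $v(G)>0$, because $G$ is almost surely nondegenerate and the intercepts lie in a compact set.

Declare the columns together when the sample covariance exceeds $n^{-1/4}$. By Chebyshev's inequality, this test errs with probability at most $Cn^{-1/2}+\Pi(v(G)\le2n^{-1/4})\to0$. A posterior draw $c$ has the same joint law with $X$ as $c^*$. The two therefore disagree about the pair with at most twice this probability. ∎

### A.3 Proof of Theorem 5.2

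We split off the columns that have an unusual outcome for one subject. This gains order $|B|$ in log likelihood, while a new latent vector costs only order $n\log(np)$.

**Step 1: four rules.** A rule consists of a data type, a condition on $(\eta_{ij},\theta_{ik})$, a set $O$ of outcomes, and a unit interval $L$. Let $\pi$ be the smallest probability of $O$ for a moderate cell, and put $\rho=\gamma\pi/8$. We require
$$\ell_{ij}(t)-\ell_{ij}(\theta_{ik})\ge2+\log(1/\rho)\quad\text{for all }t\in L,\tag{2}$$
whenever the condition holds and $x_{ij}\in O$.

1. *Counts with $|\eta_{ij}|\le R$ and $\theta_{ik}>R'$.* Take $O=\{0\}$ and $L=[0,1]$. Then $\pi\ge\exp(-e^R)$ and $|z_{ij}|\le2R+1$. For $R'\ge2R+1$, the left side of (2) is at least $\frac12e^{-R}(R'-2R-1)^2-\frac12e^R(2R+2)^2$. Fix $R'$ so large that (2) holds.

2. *Counts with $\theta_{ik}\le R'$ and any $\eta_{ij}$.* For a large integer $h$, take $O=\{h\}$ and $L=[\frac32\log h,\frac32\log h+1]$. Then $\log(1/\pi)\le h\log h+Rh+e^R$. By Fact 2.1, the left side of (2) is at least
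$$\big(\tfrac32\log h-R'\big)\big(h-e^{R+(R'+1)/2}h^{3/4}\big)\sim\tfrac32h\log h.$$
So (2) holds for large $h$.

3. *Proportions with $|\eta_{ij}|\le R$ and $\theta_{ik}\le0$.* There is $K=K(R,\varphi)$ such that $y\ge Kh$ implies $z\ge h+1$ for all $h\ge1$. Take $O=\{y\ge Kh\}$ and $L=[h,h+1]$. The density of $y$ is proportional to $e^{\mu\varphi y}(1+e^y)^{-\varphi}$, with $\mu$ the true mean. For moderate cells it is at least $C^{-1}e^{-\varphi|y|}$, so $\log(1/\pi)=O(h)$. Since $z\ge t$, the left side of (2) is at least $w(t-\theta_{ik})^2/2\ge h^2/4$. Again (2) holds for large $h$.

4. *Proportions with $|\eta_{ij}|\le R$ and $\theta_{ik}>0$.* Use the mirror image of rule 3.

Let $\rho_0$ be the smallest of the four values of $\rho$, and set $a=\rho_0/8$.

**Step 2: an event for the data.** Fix a rule, an integer $b\in[N,p]$, and a set $I\times A$ of the rule's type with $|A|\le b$ and at least $\gamma nb/4$ moderate cells. The number of its cells with outcome in $O$ has mean at least $2\rho nb$. By Chernoff's bound, it is below $\rho nb$ with probability at most $e^{-\rho nb/4}$.

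There are at most $2^n(ep/b)^b\le2^ne^{(1+an)b}$ choices of $(I,A)$. The probability of any failure is therefore at most
$$4\cdot2^n\sum_{b\ge N}e^{b(1-\rho_0n/8)}\le e^{-n}$$
for large $C$. Assume that there is no failure. This event does not involve the linearization points.

Take a state in the event of the theorem, with occupied cluster $B$ of size $b\ge N$. The occupying set divides into at most four product sets, each satisfying the condition of one rule. One of these has at least $\gamma nb/4$ moderate cells, so one of its rows has at least $\rho b$ outcomes in $O$. Hence there are a rule, a subject $i$, and a set $S\subset B$ of size $s=\lceil\rho b\rceil$ such that (2) holds for every $j\in S$. For large $C$ we have $2\le s<b$.

**Step 3: splitting.** Fix $c$, $S$, $i$ and the rule. Let $E$ be the set of $\theta$ for which (2) holds for all $j\in S$. Form $c'$ by making $S$ a new cluster. By (1),
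$$\frac{P_d(c')}{P_d(c)}\ge M_1(1-d)\frac{(s-2)!}{b^s}\ge\frac{M_1(1-d)}{p^2}\Big(\frac\rho e\Big)^s.$$
For the uniform part of the prior on $d$, put $\lambda=1-1/p$. Formula (1) gives $P_{\lambda d}(c)\ge\lambda^pP_d(c)$, so
$$\int_0^1(1-u)P_u(c)\,du\ge\frac1p\int_0^\lambda P_u(c)\,du\ge\frac1{8p}\int_0^1P_u(c)\,du.$$
In every case, $\Pi(c')\ge C^{-1}p^{-3}(\rho/e)^s\,\Pi(c)$.

Given the old latent values, generate the $n$ new ones from the Pólya urn. With probability at least $M_2G_0(L)(M_2+np)^{-n}$, the new vector copies that of $B$ outside row $i$ and lies in $L$ in row $i$. By (2), the working likelihood is then multiplied by at least $(e^2/\rho)^s$. Therefore
$$\widetilde\Pi(c,\theta\in E)\le Cp^3(M_2+np)^ne^{-\rho_0N}\,\widetilde\Pi(c').$$
Each $c'$ arises from at most $4np^2$ choices of $c$, $S$, $i$ and the rule. Summing gives the bound $Cnp^5(M_2+np)^ne^{-\rho_0N}$. This is at most $e^{-n}$ when the constant in $N$ is large. ∎

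### A.4 Proof of Theorem 5.3

Fix $\varepsilon\in(0,1)$ and take $\gamma=\varepsilon\delta/4$. The growth condition gives $N=o(p)$.

**Parts (a) and (b).** We have $\chi=\sum_B|A^*\cap B|^2/|A^*|^2$. Clusters with $|A^*\cap B|<\varepsilon|A^*|$ contribute at most $\varepsilon$. Any other cluster has at least $N$ columns for large $n$. It is occupied by $I\times(A^*\cap B)$ whenever $|I|\ge n/2$, since then $|I\cap I^*|\ge n/4$.

For (a), apply Theorem 5.2(ii) with $I=I^*$. For (b), apply Theorem 5.2(i) with $I=\{i:\theta_{ik}\le R\}$. In each case the mean is at most $\varepsilon+e^{-n}$ with probability at least $1-e^{-n}$.

**Part (c).** We first show that the latent values stay bounded on average. Write $\theta$ and $\theta'$ for the latent value of a cell before and after an iteration.

Condition on the proxies, the new partition, and the pattern of ties among the new latent values. A distinct value $u$, shared by a set $S$ of cells, then has density proportional to
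$$\exp\Big\{-\tfrac12\sum_Sw(z-u)^2-\frac{(u-\mu_2)^2}{2\tau_2^2}\Big\}.$$
Integration by parts gives $E\sum_Swu(u-z)=1-E[u(u-\mu_2)]/\tau_2^2\le C$. There are at most $np$ distinct values, so
$$E\sum_{i,j}w\theta'(\theta'-z)\le Cnp.\tag{3}$$
For a proportion cell, use the identity
$$\theta'^2-z^2=2w\theta'(\theta'-z)-(2w-1)(\theta'-z)^2+2(1-w)z(\theta'-z).$$
The last two terms sum to at most $(1-w)^2z^2/(2w-1)$. Fact 2.2 then gives
$$\theta'^2\le\theta^2-2|\theta|+C(1+y^2)+2w\theta'(\theta'-z).$$

For the other cells $w$ is constant, and $w\theta'^2\le wz^2+2w\theta'(\theta'-z)$. A continuous cell has $z^2\le C(1+y^2)$. A binary or ordinal cell has $Ez^2\le\theta^2+C$. This is clear when $z$ is truncated to a bounded interval. On a half-line $(u,\infty)$, the variance is at most one and the mean is $\theta+\phi(\theta-u)/\Phi(\theta-u)$. The mean lies in $(u,u+1)$ for $\theta\le u$, and its square is at most $\theta^2+C$ for $\theta>u$. The other half-line is symmetric.

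Let $V_t$ be the sum over cells of the squared latent values at time $t$, with continuous cells weighted by $\tau^{-2}$. Let $npL_t$ be the sum of their absolute values over proportion cells. The preceding bounds and (3) give, conditionally on $X$,
$$EV_{t+1}\le EV_t-2np\,EL_t+C\sum_{i,j}(1+y_{ij}^2).$$
Since $V_t\ge0$, we obtain $\limsup_TT^{-1}\sum_{t\le T}EL_t=O_P(1)$.

Now let $B$ and $B'$ range over the clusters at times $t$ and $t+1$. Then
$$\chi_t+\chi_{t+1}\le1+\sum_{B,B'}\frac{|A^*\cap B\cap B'|^2}{|A^*|^2}.$$
Intersections smaller than $\varepsilon|A^*|$ contribute at most $\varepsilon$. Clusters $B$ whose latent values exceed $R_1$ in absolute value for more than half the subjects contribute at most $2L_t/(R_1\delta)$.

Any remaining intersection is linearized within $[-R-R_1,R+R_1]$ on a common set of at least $n/2$ subjects. It therefore occupies $B'$ as in Theorem 5.2(ii), with $R+R_1$ in place of $R$. On the data event of that theorem,
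$$E\chi_t+E\chi_{t+1}\le1+\varepsilon+e^{-n}+\frac{2EL_t}{R_1\delta}.$$
Average over $t$, and then take $R_1$ large and $\varepsilon$ small. ∎

### A.5 Proof of Theorem 5.4

The second assertion follows from Theorem 5.2(ii), because $N\le p$ once $p/(n\log n)$ is large enough. We prove the first.

Put $\lambda=e^\alpha$ and $w_i=\lambda e^{i/n}$. The matrix $\Xi$ with entries $\xi_{ij}=(x_{ij}-w_i)/\sqrt{w_i}$ has independent standardized entries, with uniformly bounded moments of each order. Define $Q(B)=\|\Xi1_B\|^2/|B|$ and $D=\sqrt{pn\log n}$, so that $p=o(D)$ and $D=o(n\log n)$. With probability tending to one,
$$Q(B)\le2n\ \text{ if }|B|\le n^{1/3}\text{ or }|B|=p,\qquad Q(B)\le D\ \text{ for all }B.\tag{4}$$
The case $|B|=p$ follows from Chebyshev's inequality. For small $B$, high moments and a union bound show that all entries of $\Xi^{\mathsf T}\Xi-nI$ are at most $n^{0.6}$ in absolute value. For the last bound we use the inequality of Latała (2005) for independent centered entries:
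$$E\|\Xi\|\le C\Big\{\max_i\Big(\sum_jE\xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iE\xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}E\xi_{ij}^4\Big)^{1/4}\Big\}.$$
The right side is $O(\sqrt p)$, and $Q(B)\le\|\Xi\|^2$, so Markov's inequality applies. Assume (4) from now on.

Let $Z(c)$ be the marginal working likelihood of $c$, divided by the working likelihood at the truth. A cluster of size $b$ with value $t$ in row $i$ contributes $uv-v^2/2$ to the log likelihood ratio, where $u=b^{-1/2}\sum_{j\in B}\xi_{ij}$ and $v=\sqrt{bw_i}\,(t-i/n)$. Note that
$$-u^2/2-v^2\le uv-v^2/2\le u^2-v^2/4.\tag{5}$$

*Upper bound.* For every $G$ and large $n$, the arithmetic–geometric mean inequality gives
$$\prod_i\int e^{-b\lambda(t-i/n)^2/4}\,dG(t)\le\Big(\frac1n+\sqrt{\frac{4\pi}{b\lambda}}\Big)^n\le\Big(\frac{16}{b\lambda}\Big)^{n/2}.$$
Hence $Z(c)\le\prod_Be^{Q(B)}\{16/(|B|\lambda)\}^{n/2}$.

*Lower bound for the one-cluster partition $c^*$.* Divide $(0,1]$ into $K=\lceil\sqrt{p\lambda}\rceil$ equal bins. Let bin $l$ contain $n_l\ge1$ of the points $i/n$ and have mass $\beta_l\ge1/(CK)$ under $M_2G_0$. Writing $(\cdot)_k$ for rising factorials, the prior probability that every $\theta_{i1}$ lies in the bin of $i/n$ is
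$$\frac{\prod_l(\beta_l)_{n_l}}{(M_2)_n}\ge e^{-O(K\log n)}\frac{\prod_ln_l!}{n!}\ge K^{-n}e^{-o(n)}.$$
On this event $v^2\le e$. By (4) and (5), $Z(c^*)\ge(p\lambda)^{-n/2}e^{-4n}$.

*Comparison.* Let $c$ have clusters $B_0,\dots,B_k$ of sizes $b_l$, with $k\ge1$ and $B_0$ largest. Put $D_l=2n$ if $b_l\le n^{1/3}$, and $D_l=D$ otherwise. We claim that
$$Q(B_0)\le8n+4\sum_{l\ge1}D_l.$$
If $b_0\ge p/2$, write $1_{B_0}=1-\sum_{l\ge1}1_{B_l}$ and apply the triangle and Cauchy–Schwarz inequalities. If $b_0<p/2$, then either $D_l=D$ for some $l\ge1$, or $k\ge n^{2/3}/2$. In both cases the right side is at least $D$. This proves the claim.

Since $p/b_0\le k+1\le2^k$, we obtain
$$\log\frac{Z(c)}{Z(c^*)}\le14n+\sum_{l=1}^k\Big\{5D_l-\frac n2\log\frac{b_l\lambda}{32}\Big\}.$$
As $D=o(n\log n)$, every summand is at most $10n-\frac n2\log(\lambda/32)$ for large $n$. This is at most $-15n$ when $\alpha$ is large. Thus $Z(c)\le e^{-n}Z(c^*)$ for every $c\ne c^*$. By (1), $\Pi(c^*)\ge p^{-C}$, and the result follows. ∎

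### A.6 Proof of Theorem 6.1

We combine the usual bottleneck argument with a test in the manner of Schwartz (1965). Let $P$ be the joint law under the model. Consider columns 1 and 2 with the given specifications. Write $x$ for their data and $Y$ for all other columns. Abbreviate $P^0_H$ and $P^1_H$ to $P^0$ and $P^1$, and use the same symbols for their $n$-fold products.

**Step 1: a bottleneck.** Let $h$ be $\log(f^1_H/f^0_H)$ clipped to $[-K,K]$. Since $g_H\le Cf^0_H$, the positive part of the log ratio is $g_H$-integrable, and $\iint g_Hh\to\Delta(H)$ as $K\to\infty$. Also,
$$f^1_He^{-h}\le f^0_H+f^1_H1\{f^1_H>e^Kf^0_H\}.$$
We can therefore fix $\varepsilon>0$ and $K$ such that, for each rectangle $S$ corresponding to a pair of categories,
$$\iint g_Hh<-4\varepsilon,\qquad\iint_Sf^1_He^{-h}<e^\varepsilon P^0(S).\tag{6}$$
Define
$$F=\Big\{\sum_ih(z_{i1},z_{i2})>-2\varepsilon n\Big\},\qquad E=\big(\{c_1\ne c_2\}\cap F\big)\cup\big(\{c_1=c_2\}\cap F^c\big).$$
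A move that merges the columns leaves $z$ unchanged, so it starts or ends in $E$. By invariance, the law of the sampler after any number of moves is at most $\Pi(\cdot\mid X)/\Pi(c_1\ne c_2\mid X)$. The probability in (ii) is thus at most
$$(T+1)\,\frac{\Pi(E\mid X)}{\Pi(c_1\ne c_2\mid X)}.\tag{7}$$

**Step 2: the bottleneck is small for $G$ near $H$.** Let $\mathcal X$ be the set of $x$ whose empirical table lies within a small fixed distance of $P^1$. Since $H$ is nondegenerate, the two top categories are positively correlated under $P^1$. So we may take $\mathcal X$ bounded away from all product laws, and Hoeffding's inequality gives, for some $a_0>0$,
$$P(c_1\ne c_2,\ x\in\mathcal X)\le Ce^{-a_0n}.\tag{8}$$

By Scheffé's lemma, $f^0_G$ and $f^1_G$ are continuous in $L^1$ under weak convergence of $G$. Choose $\mathcal X$ and a neighborhood $V$ of $H$ small enough that (6) has the following two consequences for $G\in V$ and $x\in\mathcal X$.

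- If $c_1=c_2$, then $P(x,F^c\mid G,c)\le e^{-\varepsilon n}P^0(x)$. This uses $1_{F^c}\le\exp(-2\varepsilon n-\sum_ih)$.
- If $c_1\ne c_2$, then given $x$ the terms of $\sum_ih$ are independent, with total mean at most $-3\varepsilon n$. Hence $P(F\mid x,G,c)\le e^{-\varepsilon^2n/(2K^2)}$.

Put $\kappa=\frac15\min\{\varepsilon,\varepsilon^2/(2K^2)\}$. Shrink $V$ so that, on every pair of categories, $e^{-\kappa}\le P^0_G/P^0\le e^\kappa$ and $P^1_G/P^1\le e^{\kappa/2}$. Require also that $P^1_G$ lie within half the distance defining $\mathcal X$. Then
$$P(x,E\mid G,c)\le e^{-4\kappa n}P^0(x)\qquad(G\in V,\ x\in\mathcal X).\tag{9}$$

**Step 3: the continuous columns locate $G$.** Let $F_G$ be the distribution function of $G*N(0,\tau^2)$. Convergence of $F_G$ to $F_H$ implies weak convergence of $G$ to $H$, by characteristic functions. So there is $\delta>0$ such that $\operatorname{Var}H>2\delta$ and $\|F_G-F_H\|_\infty\ge3\delta$ for all $G\notin V$. Set
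$$U=\{G:\|F_G-F_H\|_\infty<\delta,\ \operatorname{Var}G>2\delta\}\subset V.$$
This set is open, since the variance is lower semicontinuous.

Center the continuous columns by their intercepts. Let $\mathcal T$ be the event that some $k$ of them pass two checks: each has empirical distribution function within $2\delta$ of $F_H$, and each two have mean squared difference at least $2\tau^2+\delta$. The number of true clusters containing a continuous column diverges. By the law of large numbers, $P(G\in U,\mathcal T^c)\to0$ for fixed $k$.

Now fix $G\notin V$, a partition, and $k$ continuous columns. If they meet at least $k/2$ clusters, they include $k/2$ independent columns. Each passes the first check with probability at most $2e^{-2n\delta^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Otherwise they include $k/4$ disjoint within-cluster pairs. The differences of these pairs are independent $N(0,2\tau^2I_n)$ vectors, and each passes the second check with exponentially small probability.

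Hence $P(G\notin V,\mathcal T)\le(2pe^{-a_1n})^k$, with $a_1>0$ independent of $k$. Since $\log p=o(n)$ and $\min_xP^0(x)\ge e^{-Cn}$, we can fix $k$ so that, for large $n$,
$$P(G\notin V,\mathcal T)\le e^{-4\kappa n}\min_xP^0(x).\tag{10}$$

**Step 4: the posterior ratio.** For $x\in\mathcal X$, (9) and (10) give $P(x,E,\mathcal T)\le2e^{-4\kappa n}P^0(x)$. Let $\mathcal B_x$ be the set of $Y\in\mathcal T$ for which
$$P(x,E\mid Y)>e^{-3\kappa n}P^0(x)\quad\text{or}\quad P(G\in V\mid Y)<\tfrac12.$$
Markov's inequality gives $P(\mathcal B_x)\le4e^{-\kappa n}$.

Given $G$, $d$, $Y$ and the partition of the other columns, columns 1 and 2 are both singletons with probability at least $\{M_1/(M_1+p)\}^2$. For $Y\in\mathcal T\setminus\mathcal B_x$ it follows that
$$P(x,c_1\ne c_2\mid Y)\ge C^{-1}p^{-2}e^{-\kappa n}P^0(x).$$
The ratio in (7) is then at most $Cp^2e^{-2\kappa n}\le e^{-\kappa n}$ for large $n$.

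**Step 5: all true pairs.** Suppose that $\{1,2\}$ is a true cluster and $G^*\in U$. Given $(G^*,c^*,Y)$, the data $x$ have law $P^1_{G^*}$. So $x\notin\mathcal X$ has exponentially small probability. The joint probability of this supposition, $x\in\mathcal X$ and $Y\in\mathcal B_x$ is at most
$$e^{\kappa n/2}\sum_{x\in\mathcal X}P^1(x)P(\mathcal B_x)\le4e^{-\kappa n/2}.$$
By (8) and Markov's inequality, the event that $x\in\mathcal X$ and $\Pi(c_1\ne c_2\mid X)>e^{-a_0n/2}$ also has exponentially small probability. The event $\mathcal T$ is common to all pairs. A union bound over the $p^2=e^{o(n)}$ pairs proves the theorem, with $a=\min(\kappa,a_0/2)$. ∎

### A.7 Proof of Fact 6.2

Standardize the two latent variables to $Z$ and $Z'$. Then
$$\log\frac{f^1_H}{f^0_H}=-\frac12\log(1-r^2)-\frac{r^2(Z^2+Z'^2)-2rZZ'}{2(1-r^2)}.$$
Under $g_H$ both marginals are standard normal. With $\varrho$ their correlation,
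$$\Delta(H)=\frac{r(\varrho-\varrho_0)}{1-r^2},\qquad\varrho_0=r+\frac{(1-r^2)\log(1-r^2)}{2r}=\frac r2+\sum_{k\ge2}\frac{r^{2k-1}}{2k(k-1)}.$$

Put $u(Z)=E[Z\mid x]$ and $v(Z')=E[Z'\mid x']$. The proxies are independent given the categories, so $\varrho=E[u(Z)v(Z')]$ for a standard normal pair with correlation $r$. We have $E[Zu]=Eu^2=J$. Thus $u-JZ$ is orthogonal to $1$ and $Z$, and has squared norm $J(1-J)\le1/4$. The same holds for $v-J'Z'$. Mehler's expansion in Hermite polynomials now gives
$$|\varrho-rJJ'|\le r^2/4.$$
This proves the expansion as $r\to0$. If $JJ'\le7/16$, then
$$\frac{\varrho_0-\varrho}r>\frac12+\frac{r^2}4-\frac7{16}-\frac r4=\frac{(2r-1)^2}{16}\ge0,$$
so $\Delta(H)<0$. Finally, a binary column with standardized threshold $t$ has $J=\phi(t)^2/\{\Phi(t)(1-\Phi(t))\}\le2/\pi$ (Cox, 1957), and $4/\pi^2<7/16$. ∎
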